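\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bern}{\textsf{Bern}}
\newcommand{\Alg}{\textbf{Alg}}

\newcounter{line}
\newcommand{\gk}{\arabic{line})\stepcounter{line}}
\newenvironment{pseudocode}[1]
  {\par\vspace*{9pt}\setcounter{line}{1}
   \begin{tabular}{rp{0.75\textwidth}}
   \toprule \multicolumn{2}{l}{\textbf{#1}} \\ \midrule}
  {\bottomrule \end{tabular}\vspace*{6pt}\par}

\begin{document}

\title{Pushdown automata cannot double a coin:\\
the limits of local correctness with finitely many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

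\begin{abstract}
A recursive sampler is exact if it is locally correct and terminates
with probability 1. Huber used this principle to turn a $p$-coin into a
$Cp$-coin, with a recursion that has infinitely many parameter values.
Here it is shown that infinitely many are needed. Suppose a recursion
has finitely many parameters and outputs. Suppose also that the number
of flips and calls made directly by one call has exponential tails, for
every $p \in (0,1)$ and all oracles substituted for its recursive calls.
Then for $C>1$ the recursion cannot produce a $Cp$-coin on any open
interval of $p$, however slowly it is allowed to terminate. In
particular, no pushdown automaton can double a coin on an interval. The
obstruction comes from continuing the local correctness equations along
analytic paths. For analytic algebraic functions of any number of coins
it is the only obstruction: when it is absent, we build a pushdown
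automaton with real constants for each compact subset of the domain. We
also show that a pushdown automaton of bounded size needs expected time
at least a power of $1/\delta$ to produce a $Cp$-coin with error
$\delta$ on an interval.
\end{abstract}

\section{Introduction}

Many exact sampling methods need a coin whose bias is a known function
of the unknown bias of another coin. An algorithm that supplies one is a
\emph{Bernoulli factory}~\cite{keaneo1994}. The central case is the
function $Cp$ with $C>1$. It arose in the simulation of regenerative
processes~\cite{asmussengt1992}, and factories for general analytic
functions can be assembled from it~\cite{nacup2005}. We allow $d$ input
coins, with unknown biases $p \in \Omega = (0,1)^d$.

\begin{definition}
Say that an algorithm \emph{terminates at $p$} if it halts with
probability 1 when the biases are $p$. It \emph{simulates $f$ on
$K \subseteq \Omega$} if at each $p \in K$ it terminates and its output
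is $\bern(f(p))$. Nothing is required outside $K$.
\end{definition}

Huber~\cite{huber2019} designs such algorithms by recursion. Each value
$\alpha$ of a parameter is given a target distribution. The algorithm is
\emph{locally correct} if $\Alg(\alpha)$ draws from its target whenever
its recursive calls are answered by oracles for theirs. His Fundamental
Theorem of Perfect Simulation (FTPS) says that a locally correct
algorithm which terminates for every $\alpha$ is exact.

His linear factory \textbf{BF2} works when $Cp < 1-\epsilon$. It is
built on a simple loop \textbf{BF1}$(C)$, whose output is
$\bern(Cp/(1+Cp))$ for every $p$. The parameter of \textbf{BF2} is a
triple $(C,i,\epsilon)$ with target $\bern((Cp)^i)$, and infinitely many
triples can occur. It is tempting to dispense with them by letting the
call stack keep track of $i$.

\begin{pseudocode}{Try}
\gk & If $\textbf{BF1}(C) = 1$, return 1 \\
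\gk & If $\textbf{Try} = 0$, return 0 \\
\gk & Return the output of a second call to \textbf{Try} \\
\end{pseudocode}

This is locally correct for $\bern(Cp)$, since
$(Cp+(Cp)^2)/(1+Cp)=Cp$. However, it never returns 0. \textbf{BF2}
avoids this fate by enlarging $C$ and halving $\epsilon$ when $i$ becomes
large, and it must be ready to do so arbitrarily often. The same is true
of its predecessor~\cite{huber2016}. We will show that no finite
collection of mutually recursive procedures of this kind can replace
these rescalings.

\begin{definition}
Say that $\Alg$ is a \emph{finite scheme} if its parameter ranges over a
finite set and each call has finitely many possible outputs. The
\emph{body} of $\Alg(\alpha)$ is any procedure with private randomness
that makes \emph{requests} one at a time. A request is either a flip of
an input coin or a call $\Alg(\beta)$. Each call uses fresh flips and
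fresh randomness, and the caller sees only its output. The scheme starts
from a fixed parameter $\alpha_0$ with outputs in $\{0,1\}$.
\end{definition}

We only consider schemes that terminate at some $p$. Whether a finite
run has positive probability does not depend on $p \in \Omega$. So we
discard the parameters that are never called, and let $S_\alpha$ be the
set of outputs that $\Alg(\alpha)$ returns with positive probability.
Let $\Delta$ be the set of families $x=(x_\alpha)$ in which $x_\alpha$
is a probability vector on $S_\alpha$ with positive entries.

\begin{definition}
A finite scheme has \emph{fast bodies} if the following holds for all
$p \in \Omega$ and $x \in \Delta$. When each call $\Alg(\beta)$ is
replaced by an oracle for $x_\beta$, every body halts with probability 1
and its number of requests has an exponential tail. The rate may depend
on $p$ and $x$.

A finite scheme is \emph{finite-state} if each body is a finite list of
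instructions of four kinds: branch on an input coin, branch on a coin of
known real bias, branch on the output of a call, and return a value.
\end{definition}

Having fast bodies places no limit on the depth of the recursion or on
the total running time. Finite-state schemes are recursive Markov
chains~\cite{etessamiy2009}, or equivalently pushdown automata that can
also flip coins of known bias. To write an automaton as a scheme, take
the parameter to be the state together with the top stack symbol, and
take the output to be the state when the stack first drops below that
symbol. Every finite-state scheme has fast bodies
(Lemma~\ref{LEM:analytic}).

\begin{theorem}\label{THM:lower}
Let $f:\Omega \to \R$ be real analytic and nonconstant. If a finite
scheme with fast bodies simulates $f$ on some nonempty open set, then
$0<f<1$ on all of $\Omega$. In particular, no such scheme, and no
pushdown automaton, simulates any of
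\[
Cp \ \ (C>1), \qquad p_1+p_2, \qquad p_1-p_2, \qquad p_1/p_2
\]
on any nonempty open set.
\end{theorem}

For instance, the promise $0.01<p<0.02$ does not help such a scheme to
produce a $2p$-coin. The hypotheses are sharp in three respects.
\begin{enumerate}
\item Countably many parameters suffice, as each body of \textbf{BF2} is
finite-state.
\item The bodies must be fast outside the promised interval. The factory
of Nacu and Peres~\cite{nacup2005} for $2p$ is a single body with
exponential tails on $[0,1/2-\epsilon]$.
\item Exponential tails cannot be weakened to a finite $r$th moment for
any fixed $r$. On $[a,b] \subset (0,1/C)$ the function $Cp$ agrees with a
smooth function from $[0,1]$ to $(0,1)$, and such a function has a
factory with finite $r$th moment at every $p$~\cite{holtznp2011}.
\end{enumerate}

It would be wrong to conclude that finite schemes can never use a
promise. To describe what they can do, we follow the graph of $f$ along
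analytic paths, which are allowed to double back in $p$.

\begin{definition}
Let $U \subseteq \Omega$ be open and $f:U \to (0,1)$. Consider a real
analytic path $(q(t),y(t))$ in $\Omega \times \R$, defined on an open
interval, that lies in the graph of $f$ for all $t$ in some nonempty
open subinterval. Call each point of such a path a \emph{continuation}
of $f$. Say that $f$ is \emph{unobstructed} if every continuation
$(q,y)$ has $0<y<1$, and has $y=f(q)$ whenever $q \in U$.
\end{definition}

Recall that $f$ is \emph{algebraic} if $P(p,f(p)) \equiv 0$ for some
nonzero real polynomial $P$.

\begin{theorem}\label{THM:char}
Let $U \subseteq \Omega$ be nonempty, open and connected, and let
$f:U \to (0,1)$ be real analytic and algebraic. The following are
equivalent.
\begin{enumerate}
\item For each compact $K \subset U$, some finite scheme with fast
bodies simulates $f$ on $K$.
\item The function $f$ is unobstructed.
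\item For each compact $K \subset U$, some finite-state scheme simulates
$f$ on $K$, with expected running time bounded on $K$.
\end{enumerate}
\end{theorem}

The criterion is often easy to apply. In the next example, simulation
becomes impossible at a point where the function itself is analytic.

\begin{lemma}
For $0<p<5/9$, let $f(p)$ be the smallest real root of
$6y^3-9y^2+4y=p$. On each compact subset of $(0,4/9)$, some finite-state
scheme simulates $f$. No finite scheme with fast bodies simulates $f$ on
a nonempty open subinterval of $(4/9,5/9)$.
\end{lemma}

\begin{proof}
Call the cubic $P(y)$. It has a local maximum $P(1/3)=5/9$ and a local
minimum $P(2/3)=4/9$, and $P(y) \in (0,1)$ exactly when $y \in (0,1)$.
So $f$ is analytic. The identity $P(y(t))=q(t)$ persists along analytic
paths, and $(P(t),t)$ is such a path. Hence the continuations of $f$
from any subinterval are the points $(P(y),y)$ with $0<y<1$. One of
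these lies over each $p<4/9$, and three lie over each
$p \in (4/9,5/9)$. Now apply Theorem~\ref{THM:char}.
\end{proof}

The closest earlier work is that of Mossel and
Peres~\cite{mosselp2005}. They showed that a \emph{finite} automaton
cannot double a coin, using the fact that if it terminates at one $p$
then it terminates at all $p$. They pointed out that this fact fails
once there is a stack~\cite[Remark 3.3]{mosselp2005}. For pushdown
automata that work on all of $(0,1)$, they proved that $f$ is algebraic.
That condition does not exclude $Cp$. To our knowledge, neither the
impossibility of doubling with a stack nor a characterization on
restricted domains has appeared before.

Section~\ref{SEC:lower} proves the lower bound.
Section~\ref{SEC:build} uses the FTPS to give the matching construction,
with one geometric lemma left to the appendix.
Section~\ref{SEC:models} shows what remains of the lower bound when a
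small error is tolerated.

\section{Proof of the lower bound}\label{SEC:lower}

The plan is to move $p$ out of the promised set and follow the targets
as it moves. The algorithm may stop terminating along the way, but the
equations of local correctness still make sense.

A \emph{transcript} of a body lists its requests, their answers, and its
output. With oracles $x$, the probability of a transcript is a constant
times one factor $p_i$, $1-p_i$ or $x_{\beta,s}$ for each request. The
constant is the chance that the private randomness agrees with the
transcript. Let $F_{\alpha,s}(p,x)$ be the sum of these terms over the
transcripts of $\Alg(\alpha)$ with output $s$. Then the targets $x$ are
locally correct at $p$ exactly when
\[
F(p,x)=x.
\]
We view $\Delta$ as an open subset of a Euclidean space by dropping one
entry of each $x_\alpha$.

\begin{lemma}\label{LEM:analytic}
A finite-state scheme has fast bodies. For any finite scheme with fast
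bodies, $F$ is real analytic on $\Omega \times \Delta$.
\end{lemma}

\begin{proof}
With oracles, a finite-state body is a finite Markov chain whose possible
transitions do not depend on $(p,x) \in \Omega \times \Delta$. It halts
with probability 1 when the scheme terminates at $p$ and $x$ is the
family of true output distributions. So a return can be reached from
every reachable instruction. This gives exponential tails for all
$(p,x)$.

The second claim follows as in~\cite[Proposition 20]{nacup2005}. Fix
$(p,x)$, let $N$ be the number of requests of a body, and choose
$\lambda>1$ with $\mean[\lambda^N]<\infty$. On a small complex
neighborhood of $(p,x)$, each factor has modulus at most $\lambda$ times
its value at $(p,x)$. So the series for $F$ converges uniformly there,
and its sum is holomorphic.
\end{proof}

Next comes a one-sided form of the FTPS that does not need termination.
The least fixed point argument is standard~\cite{etessamiy2009}; see
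also~\cite[Claim 3.2]{mosselp2005}. Write $m(p)=\prod_i p_i(1-p_i)$.

\begin{lemma}\label{LEM:onesided}
For a finite scheme there are $c,k>0$ such that if
$(p,x) \in \Omega \times \Delta$ and $F(p,x)=x$, then every entry of $x$
is at least $c\,m(p)^k$. If the scheme terminates at $p$, then
$F(p,x)=x$ has exactly one solution in $\Delta$, the family of true
output distributions.
\end{lemma}

\begin{proof}
Let $\mu^{n}_{\alpha,s}$ be the chance that $\Alg(\alpha)$ returns $s$
using at most $n$ levels of calls, counting the first call. Then
$\mu^0=0$ and $\mu^{n+1}=F(p,\mu^n)$, where the series is evaluated at
subprobability vectors. The series has nonnegative terms, so by induction
every solution $x$ satisfies $x \geq \mu^n$. Therefore $x \geq \mu$,
where $\mu_{\alpha,s} = \lim_n \mu^n_{\alpha,s}$ is the chance that
$\Alg(\alpha)$ returns $s$.

Each $\mu_{\alpha,s}$ is a sum of nonnegative multiples of monomials in
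the $p_i$ and $1-p_i$. For $s \in S_\alpha$ at least one multiple is
nonzero. There are finitely many pairs $(\alpha,s)$, and the lower bound
follows.

If the scheme terminates at $p$, then so does every $\Alg(\alpha)$,
since each is called with positive probability. So $\mu \in \Delta$, and
$\mu=F(p,\mu)$ by monotone convergence. For probability vectors,
$x \geq \mu$ forces $x=\mu$.
\end{proof}

Thus a curve of solutions cannot escape through the boundary of
$\Delta$, and it cannot come back over a point where the scheme
terminates. The next lemma adds that it cannot simply stop. This idea is
familiar from analytic global bifurcation theory~\cite{dancer1973}. We
give a proof because we assume nothing about the Jacobian of $F$. Recall
that a map is \emph{proper} if preimages of compact sets are compact.

\begin{lemma}\label{LEM:curve}
Let $J$ be an open interval, let $\Delta \subseteq \R^n$ be open, and let
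$Z \subseteq J \times \Delta$ be the zero set of a real analytic map.
Suppose that the projection $Z \to J$ is proper, and that $Z$ has exactly
one point over each $t$ in a nonempty open interval $I \subseteq J$. Then
there are a connected real analytic $1$-manifold $L$ and an analytic map
$L \to Z$ whose first coordinate takes every value in $J$.
\end{lemma}

\begin{proof}
We use standard facts on complex analytic sets~\cite{chirka1989}. Let
$Z_I$ be the part of $Z$ over $I$. It is open in $Z$, and by properness
it is homeomorphic to $I$. Extend the defining map holomorphically to a
conjugation-invariant open set $W \subseteq \mathbb{C}^{1+n}$ whose set
of real points is $J \times \Delta$. The zero set $Y$ of the extension is
invariant under conjugation, and its real points form $Z$.

First we reduce $Y$ to a curve. If $Y$ has dimension $k \geq 2$, remove
the points near which it is a complex $k$-manifold. What remains is the
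singular locus together with the components of lower dimension. This is
a closed invariant analytic set of dimension less than $k$. Near a
removed real point, the real points of $Y$ formed a real $k$-manifold, so
no point of $Z_I$ was removed. Repeat this step, and finally delete
isolated points. We obtain an invariant complex curve $Y$, closed in $W$,
with $Z_I \subseteq Y \cap \R^{1+n} \subseteq Z$.

Let $\nu:\widetilde Y \to Y$ be the normalization. Here $\widetilde Y$ is
a Riemann surface, possibly disconnected, and $\nu$ is proper,
holomorphic, and biholomorphic over the complement of the discrete set of
singular points. Conjugation lifts to an antiholomorphic involution of
$\widetilde Y$. Its fixed set $R$ is a closed real analytic
$1$-dimensional submanifold without boundary, and $\nu(R) \subseteq Z$.
The first coordinate of $\nu$ gives a proper analytic map $h:R \to J$.

By Sard's theorem we can choose a regular value $t_0 \in I$ of $h$ such
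that the point of $Z$ over $t_0$ is not singular in $Y$. That point has a
single preimage in $\widetilde Y$, which the involution must fix. So
$h-t_0$ has exactly one zero on $R$, and it changes sign there. Let $L$
be the component of $R$ containing this zero. A function on a circle
cannot change sign at its only zero, so $L$ is a line.

The zero splits $L$ into two closed half-lines, with $h \geq t_0$ on one
and $h \leq t_0$ on the other. Neither is compact, so by properness
neither is mapped into a compact subinterval of $J$. Hence $h(L)=J$.
\end{proof}

\begin{lemma}\label{LEM:continue}
Consider a finite scheme with fast bodies and a real analytic path
$(q,y):J \to \Omega \times \R$. Suppose that for all $t$ in a nonempty
open subinterval $I$, the scheme terminates at $q(t)$ and returns 1 with
probability $y(t) \in (0,1)$. Then $0<y(t)<1$ for all $t \in J$.
Moreover, whenever the scheme terminates at $q(t)$, it returns 1 with
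probability $y(t)$.
\end{lemma}

\begin{proof}
Note that $S_{\alpha_0}=\{0,1\}$. Let
$Z=\{(t,x) \in J \times \Delta : F(q(t),x)=x\}$. By
Lemmas~\ref{LEM:analytic} and~\ref{LEM:onesided}, this set satisfies the
hypotheses of Lemma~\ref{LEM:curve}. On the resulting manifold $L$, the
function $x_{\alpha_0,1}-y(t)$ is analytic. It vanishes on the nonempty
open set where $t \in I$, and so it vanishes on all of $L$.

Hence for every $t \in J$ there is an $x \in \Delta$ that is locally
correct at $q(t)$ and has $x_{\alpha_0,1}=y(t)$. This gives $0<y(t)<1$.
The uniqueness in Lemma~\ref{LEM:onesided} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:lower}]
Suppose the scheme simulates $f$ on the open set $U$. Since $f$ is not
constant on $U$, both outputs are possible, and so $0<f<1$ on $U$. Any
point of $\Omega$ lies on an open line segment $q(t)$ in $\Omega$ that
meets $U$. Apply Lemma~\ref{LEM:continue} with $y(t)=f(q(t))$.
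\end{proof}

\begin{proof}[Proof of $3 \Rightarrow 1 \Rightarrow 2$ in
Theorem~\ref{THM:char}]
The first implication follows from Lemma~\ref{LEM:analytic}. For the
second, take a continuation $(q(t_1),y(t_1))$, and a nondegenerate
compact interval $I$ on which its path lies in the graph of $f$. Let $K$
be $q(I)$, together with the point $q(t_1)$ if that lies in $U$. Apply
Lemma~\ref{LEM:continue} to a scheme that simulates $f$ on $K$.
\end{proof}

\section{Building finite schemes}\label{SEC:build}

It remains to prove $2 \Rightarrow 3$. We first collect subroutines that
need no promise. Then we choose the targets, and arrange for recursive
calls to be rare when $p \in K$.

\subsection{Subroutines}

We will need coins whose biases are rational functions of several other
biases. Finite automata do not suffice for all rational functions of
several variables~\cite{paeslemes2026}, so we add a killed version of
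\textbf{Try}. Random walks were used to produce square roots
in~\cite{mosselp2005}. Suppose coins with biases $u,\theta \in (0,1)$ are
at hand.

\begin{pseudocode}{Walk}
\gk & Flip the $u$-coin. If it shows 0, return 1 \\
\gk & Flip the $\theta$-coin. If it shows 0, return 0 \\
\gk & If $\textbf{Walk}=0$, return 0 \\
\gk & Return the output of a second call to \textbf{Walk} \\
\end{pseudocode}

Once any call returns 0 in line 2, all pending calls return 0. So the
expected number of calls is at most $1/(u(1-\theta))$. The mean $g$ of
the output satisfies
\begin{equation}\label{EQ:walk}
u\theta g^2-g+1-u=0.
\end{equation}
The left side is negative at $g=1$, so $g$ is the smaller root. That is,
\[
u\theta g=\tfrac12\left(1-\sqrt{1-4\theta u(1-u)}\right).
\]

\begin{lemma}\label{LEM:sub}
Let $V$ be the intersection of $(0,1)^n$ with a real algebraic set. Let
$H=P_1/P_2$, where $P_1$ and $P_2$ are polynomials such that $P_2 \neq 0$
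and $0<H<1$ on $V$. Then some finite-state scheme simulates $H$ on $V$.
It terminates on all of $(0,1)^n$, with expected running time bounded on
compact sets.
\end{lemma}

\begin{proof}
Call a positive function $r$ \emph{available} if a finite-state scheme
simulates $r/(1+r)$ on $(0,1)^n$, with expected running time bounded on
compact sets. Positive constants are available, as are the odds $z_i$ of
the input coins. If $r$ and $s$ are available, then so is $1/r$, by
negating the output. For $rs$, flip both coins until they agree and
return the common value. For $r+s$, flip both until they are not both 1
and return the larger value.

Next we show that if $a,b,e$ are available, then so is $(a-b)^2+e$. Take
$u$ with odds $a/b$ and $\theta$ with odds $(a+b)^2/e$. Flip the
$u$-coin. If it shows 1, run \textbf{Walk}, and otherwise run
\textbf{Walk} with $1-u$ in place of $u$. Multiply the result by a flip
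of the $\theta$-coin. The product has mean $1-\sqrt{1-4\theta u(1-u)}$.
So two independent copies are both 0 with probability
\[
1-4\theta u(1-u)=\frac{(a-b)^2+e}{(a+b)^2+e}.
\]
The odds of this event are $((a-b)^2+e)/(4ab)$. Multiplying by $4ab$
proves the claim.

In the coordinates $z$, the set $V$ is the part of an algebraic set in
the open positive orthant. Let $Q(z)$ be a polynomial that is positive on
$V$. The Positivstellensatz~\cite{stengle1974},
\cite[Theorem 4.4.2]{bochnakcr1998} gives an identity
$Q\sigma_2=w^2+\sigma_1$ on $V$. Here $w$ is a monomial, and each
$\sigma_i$ is a finite sum of monomials times squares of polynomials. It
follows that on $V$,
\[
Q=\frac{w^2+\sigma_1+Q^2\sigma_2}{w^2+\sigma_1+\sigma_2}.
\]
Both numerator and denominator can be written as
\[
w^2+\sum_{j=1}^k w_j(a_j-b_j)^2
=\sum_{j=1}^k w_j\left[(a_j-b_j)^2+\frac{w^2}{k w_j}\right],
\]
where the $w_j$ are monomials and the $a_j,b_j$ are nonzero polynomials
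with nonnegative coefficients. So $Q$ agrees on $V$ with an available
function.

Finally, $H/(1-H)=P_1(P_2-P_1)/(P_2-P_1)^2$. After clearing powers of the
$1+z_i$, this is a ratio of two polynomials in $z$ that are positive on
$V$.
\end{proof}

\subsection{The targets}

The scheme will have one main procedure for each coordinate of the set
$\Gamma$ below. This is the only place where we use that $f$ is
unobstructed. The proof is in the appendix.

\begin{lemma}\label{LEM:model}
Let $f$ be as in Theorem~\ref{THM:char} and unobstructed. Then there is a
polynomial map $h(p,x)$, with $x \in \R^n$ for some $n$, such that
$\Gamma=\{(p,x) \in \Omega \times (0,1)^n : h(p,x)=0\}$ has the following
properties.
\begin{enumerate}
\item The projection $\Gamma \to \Omega$ is proper.
\item Over $U$, the set $\Gamma$ is the graph of a continuous map $x(p)$
with $x_1(p)=f(p)$.
\item The Jacobian $\partial_x h$ has rank $n$ along this graph.
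\end{enumerate}
\end{lemma}

Fix a nonempty compact $K \subset U$. We want identities that express
each target through the others with small coefficients on $K$. They come
from a rescaled Newton step. Let $D \geq 1$ bound the degree of $h$, and
let $G$ be the set of nonconstant monomials of degree at most $D$ in $2n$
variables. Choose $\rho \in (0,1/4)$ such that every $x_j(p)$ lies in
$[\rho,1-\rho]$ for $p \in K$.

\begin{lemma}\label{LEM:newton}
For any $\tau>0$ we can append to $\Gamma$ coordinates
$x_{n+1},\ldots,x_{2n}$, which are polynomials in $p,x_1,\ldots,x_n$ with
values in $[1/4,3/4]$ on $\Gamma$, so that the following holds. On the
resulting set $\Gamma'$, for each $j \leq 2n$,
\begin{equation}\label{EQ:identity}
x_j=a_j(p)+\sum_{\gamma \in G} b_{j\gamma}(p)\gamma(x).
\end{equation}
Here $a_j$ and $b_{j\gamma}$ are rational functions whose denominators do
not vanish on $[0,1]^d$, and $|b_{j\gamma}| \leq \tau$ on $K$.
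\end{lemma}

\begin{proof}
Let $K' \subset U$ be a compact neighborhood of $K$. The matrix
$\partial_x h(p,x(p))$ has rank $n$, so it has a continuous left inverse.
Given $\eta \in (0,1/4)$, use the Weierstrass theorem to choose
polynomials as follows, with all norms being maximum norms. The vector
$A(p)$ is within $\eta^2$ of $x(p)$ on $K'$. The matrix $B(p)$ is within
$\eta$ of the left inverse on $K$. The scalar $w(p)$ satisfies
$0<w \leq 1$ on $[0,1]^d$, $w \geq 1/2$ on $K$, and
$w(1+\|A\|) \leq \eta^2$ on $[0,1]^d \setminus K'$.

Put $v=w(x-A)/\eta$. Then $\|v\| \leq \eta$ on all of $\Gamma$, so we may
set $x_{n+i}=1/2+v_i$. On $\Gamma$,
\[
x=A+\frac{\eta}{w}v, \qquad
v=v-\frac{w}{\eta}\,B\,h\!\left(p,A+\frac{\eta}{w}v\right).
\]
Expand both right sides in powers of $v$. On $K$, every nonconstant term
has a coefficient that is $O(\eta)$. For the first identity this is
clear. In the second, the linear part is $I-B\,\partial_xh(p,A)=O(\eta)$,
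and a coefficient of degree $k \geq 2$ is $(\eta/w)^{k-1}$ times a
bounded quantity. Substituting $v_i=x_{n+i}-1/2$ keeps the nonconstant
coefficients $O(\eta)$. Now take $\eta$ small.
\end{proof}

\subsection{The algorithm}

Apply Lemma~\ref{LEM:newton} with $2\tau|G|<\min(\rho,1/(4D))$. The
target of $\Alg(j)$ will be $\bern(x_j(p))$. Let $E$ consist of the
functions $0$ and $1$, and $\gamma$ and $1-\gamma$ for $\gamma \in G$.
For $e \in E$, a draw from $\bern(e(x))$ takes at most $D$ recursive
calls, and none if $e$ is constant. The average of $e(x)$ over $e \in E$
is $1/2$.

Fix $j$. We first rewrite~\eqref{EQ:identity} as a mixture whose weights
may be negative. Set
\[
\lambda_\gamma=\tau+b_{j\gamma}/2, \qquad
\lambda_{1-\gamma}=\tau-b_{j\gamma}/2, \qquad
\lambda_1=a_j-\sum_{\gamma \in G}\lambda_{1-\gamma},
\]
and choose $\lambda_0$ so that the weights sum to 1. Then
$\sum_e \lambda_e e(x)=x_j$ on $\Gamma'$. On $K$, the weights of the
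nonconstant $e$ are positive and sum to $2\tau|G|$. Therefore
$\lambda_1 \geq x_j-2\tau|G|>0$ and $\lambda_0 \geq 1-x_j-2\tau|G|>0$ on
$K$.

To make the weights positive outside $K$, we blend in a second identity.
By properness, $m(p)$ vanishes at every point of the closure of $\Gamma'$
where some $x_i$ is 0 or 1. The \L{}ojasiewicz
inequality~\cite[Corollary 2.6.7]{bochnakcr1998} then gives a polynomial
$\ell=c\,m(p)^k$, with $0<c<1$, such that $\ell<\min(x_j,1-x_j)$ on
$\Gamma'$. So
\[
H_j=\frac{x_j-\ell/2}{1-\ell}
\]
lies in $(0,1)$ on $\Gamma'$. Let $\textbf{Sub}_j$ be the scheme that
Lemma~\ref{LEM:sub} gives for $H_j$ on $\Gamma'$, with input coins
$(p,x)$. Let $\Lambda$ bound its expected running time at $(p,x(p))$ for
$p \in K$.

The $\lambda_e$ are bounded on $[0,1]^d$ and positive on a neighborhood
of $K$. So there is a polynomial $\omega$ that satisfies $\omega>0$ and
$\omega\lambda_e>-1/|E|$ for all $e$ on $[0,1]^d$, and is large enough on
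$K$ that $\ell\omega \geq 4(D+\Lambda)$ there. Define
\[
\pi_e=\frac{\ell\,(\omega\lambda_e+1/|E|)}{1+\ell\omega}
\quad (e \in E), \qquad
\pi_*=\frac{1-\ell}{1+\ell\omega}.
\]
These are rational functions of $p$ that are positive on all of $\Omega$
and sum to 1.

\begin{pseudocode}{Alg$(j)$}
\gk & Draw $e$ from $E \cup \{*\}$ using the weights $\pi(p)$ built for
$j$ \\
\gk & If $e \in E$ \\
\gk & \quad Return $e$ evaluated with a fresh call $\Alg(i)$ for each
factor $x_i$ \\
\gk & Else \\
\gk & \quad Return $\textbf{Sub}_j$, run with a call $\Alg(i)$ for each
flip of the $x_i$-coin \\
\end{pseudocode}

Line 1 tests the options in turn. Each conditional probability is a
rational function from $\Omega$ to $(0,1)$, so Lemma~\ref{LEM:sub}
supplies the coin. Together with its subroutines, $\Alg$ is therefore a
finite-state scheme.

\begin{lemma}
For $p \in K$, the call $\Alg(j)$ terminates and its output is
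$\bern(x_j(p))$. Its expected running time is bounded on $K$.
\end{lemma}

\begin{proof}
Here only calls to $\Alg$ count as recursive, and the subroutines are
treated as part of the body. With oracles for the targets $x=x(p)$, the
body halts and its output has mean
\[
\sum_{e \in E}\pi_e e(x)+\pi_*H_j
=\frac{\ell\omega x_j+\ell/2+(x_j-\ell/2)}{1+\ell\omega}=x_j.
\]
This is local correctness. The expected number of oracle calls is at most
\begin{equation}\label{EQ:half}
2\tau|G|D+\frac{D+\Lambda}{1+\ell\omega} \leq \frac12.
\end{equation}

For termination, we cannot yet assume that real calls behave like
oracles. Let $\delta_t$ be the maximum over $j$ of the chance that
$\Alg(j)$ fails to return within $t$ levels. The induction in
Lemma~\ref{LEM:onesided} shows that the chance of returning $s$ within
$t$ levels is at most the target probability of $s$. So an oracle can be
coupled with a real call in such a way that they agree whenever the real
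call returns within $t$ levels.

Run the body with independent copies of these oracles. Given the past,
the real call attached to each request fails with probability at most
$\delta_t$. If none fails, we have a real run that returns within $t+1$
levels. By~\eqref{EQ:half}, $\delta_{t+1} \leq \delta_t/2$. Hence every
call terminates, and the FTPS shows that its output is correct.

Now~\eqref{EQ:half} applies to the real calls as well. So the expected
total number of calls is at most 2, and each does an expected amount of
work that is bounded on $K$.
\end{proof}

Starting from $\Alg(1)$ completes the proof of Theorem~\ref{THM:char}.

\section{Models of computation}\label{SEC:models}

Theorem~\ref{THM:lower} allows arbitrary real constants, so it also
applies when only fair bits are available. In floating point arithmetic,
however, some error $\delta$ is accepted from the start. A fixed
finite-state program can then do the job by adjusting a constant.

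To see this, suppose $Cp \leq 1-\epsilon$ and $0<\delta<1$. Run
\textbf{Walk} with $\theta=1-\epsilon\delta$ and $u=1/(1+Cp)$, using
\textbf{BF1} for the $u$-coin. Equation~\eqref{EQ:walk} becomes
$(Cp-g)(1-g)=\epsilon\delta g^2$. Since $g<1$, this gives
$0 \leq Cp-g \leq \delta$. The expected number of calls is at most
$2/(\epsilon\delta)$.

That bound grows as $\delta \to 0$, while \textbf{BF2} has no error and
uses a finite expected number of flips. For programs of bounded size,
polynomial growth cannot be avoided. Let $T$ be the number of
instructions executed.

\begin{theorem}\label{THM:error}
Fix $C>1$, $0<a<b<1/C$ and $N$. There are $c,\kappa>0$ such that the
following holds for all $\delta>0$. Suppose a finite-state scheme with at
most $N$ instructions terminates at each $p \in [a,b]$, with output mean
within $\delta$ of $Cp$. Then
$\sup_{p \in [a,b]}\mean[T] \geq c\,\delta^{-\kappa}$.
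\end{theorem}

\begin{proof}
Apart from the vector $\vartheta \in [0,1]^N$ of known biases, there are
finitely many programs up to renaming. Fix one. For $z \in [0,1]$,
consider the generating functions $\mean[z^T;\text{ output } s]$ for runs
that start at a given instruction and stop when the current call returns.
Conditioning on the first instruction shows that they form the least
nonnegative solution of a finite polynomial system. By the
Tarski--Seidenberg theorem they are semialgebraic in $(\vartheta,p,z)$.
Also $\mean[T]=\sup_{z<1}(1-\mean[z^T])/(1-z)$. Hence the sets
\[
\Theta_L=\{\vartheta : \mean[T] \leq L \text{ for all } p \in [a,b]\}
\]
form a semialgebraic family, and the output mean is a semialgebraic
function.

The set $\Theta_L$ is compact, because $\mean[T]$ is the supremum of the
polynomials $\mean[\min(T,n)]$. On $\Theta_L \times [a,b]$ the output
mean is within $L/n$ of the polynomial
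$\prob(T \leq n,\text{ output } 1)$, and so it is continuous. Thus when
$\Theta_L$ is nonempty, the worst error over $[a,b]$ attains a minimum
$\delta(L)$ on $\Theta_L$. By Theorem~\ref{THM:lower}, $\delta(L)>0$.

The function $1/\delta(L)$ is nondecreasing and semialgebraic. A
semialgebraic function grows at most
polynomially~\cite[Proposition 2.6.1]{bochnakcr1998}. So there are
$c',k>0$ with $\delta(L) \geq c'L^{-k}$ for all $L \geq 1$ at which it is
defined. Solving for $L$ gives the result.
\end{proof}

We have not determined how $\kappa$ depends on $N$, or how large the
schemes of Theorem~\ref{THM:char} must be.

\section{Appendix: Construction of the targets}

The proof of Lemma~\ref{LEM:model} separates the branches of the
algebraic set containing the graph of $f$, and keeps the part that can be
reached by continuation. Using normalization in this way is due to Artin
and Mazur~\cite{artinm1965}. The link between analytic paths and the
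connected components of a resolution is due to
Kurdyka~\cite{kurdyka1988}. We use three known results.
\begin{enumerate}
\item A projective variety over $\R$ has a nonsingular projective
resolution that is an isomorphism over its nonsingular
locus~\cite{hironaka1964}.
\item The real points of a projective variety are biregularly isomorphic
to a compact algebraic subset of some
$\R^N$~\cite[Section 3.4]{bochnakcr1998}.
\item Given two disjoint closed semialgebraic subsets of $\R^N$, there is
a function that is positive on the first and negative on the second, and
is built from polynomials by finitely many sums, products, and square
roots of everywhere positive functions~\cite{mostowski1976},
\cite[Section 2.7]{bochnakcr1998}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{LEM:model}]
Let $X_0$ be the Zariski closure of the graph of $f$ in a product of
$d+1$ projective lines. Since $U$ is connected and $f$ is analytic and
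algebraic, $X_0$ is irreducible of dimension $d$. At each point of the
graph, the complexified graph of $f$ is a smooth local branch of $X_0$
that is invariant under conjugation. So it determines a nonsingular real
point of the normalization of $X_0$, near which $p$ is a system of
coordinates.

Resolve the normalization to obtain $X$. Identify the set of real points
of $X$ with a compact nonsingular algebraic set $\Sigma$, scaled to lie
in $(0,1)^N$. The map $X \to X_0$ gives regular maps
$\hat p_1,\ldots,\hat p_d,\hat y$ from $\Sigma$ to $\R \cup \{\infty\}$.
The branches above give an analytic map $\iota:U \to \Sigma$ with open
image, such that $\hat p(\iota(p))=p$ and $\hat y(\iota(p))=f(p)$. Let
$M$ be the connected component of $\hat p^{-1}(\Omega)$ that contains
$\iota(U)$. It is semialgebraic and open in $\Sigma$, and
$\hat p:M \to \Omega$ is proper.

We claim that $(\hat p(\xi),\hat y(\xi))$ is a continuation of $f$ for
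every $\xi \in M$. Join a point of $\iota(U)$ to $\xi$ by a continuous
path in $M$. Approximate it by a polynomial path with the same endpoints,
and apply the nearest point map onto $\Sigma$. This gives an analytic
path in $M$, defined on an open interval. Near its starting point,
$(\hat p,\hat y)$ lies in the graph of $f$. Since $f$ is unobstructed,
$\hat y$ stays in $(0,1)$ for as long as it is finite. So it never
becomes infinite, and the claim follows. In particular $0<\hat y<1$ on
$M$.

Next we show that the part of $M$ over $U$ is exactly $\iota(U)$. The
points $\xi \in M$ with $\hat p(\xi) \in U$ and
$\xi \neq \iota(\hat p(\xi))$ form an open set. Since $f$ is
unobstructed, each of them has the same image in $X_0$ as
$\iota(\hat p(\xi))$. But $X \to X_0$ is birational, so such points lie
in a proper subvariety of $X$, which has empty interior in $\Sigma$.
Hence there are none.

It remains to describe $M$ by equations in an open cube. The set
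\[
V=\{(\hat p(\xi),\hat y(\xi),\xi) : \xi \in \Sigma,\
\hat p(\xi) \text{ and } \hat y(\xi) \text{ are finite}\}
\]
is the part of the graph of a regular map that lies in an affine chart.
So it is a nonsingular algebraic set. Begin with generators of its ideal.

The map $\xi \mapsto (\xi,1/m(\hat p(\xi)))$ sends $M$ and
$\hat p^{-1}(\Omega) \setminus M$ to disjoint closed semialgebraic sets.
Let $\varphi$ separate them as in the third result above. Introduce
positive unknowns $s_1,\ldots,s_k$ for the successive square roots in
$\varphi$, and a positive unknown $s_{k+1}$ for $\varphi$ itself. They
are defined by equations
\[
s_i^2=R_i(\xi,1/m(p),s_1,\ldots,s_{i-1}) \quad (i \leq k), \qquad
s_{k+1}=R_{k+1}(\xi,1/m(p),s_1,\ldots,s_k),
\]
where the $R_i$ are polynomials. Substitute $s_i=t_i/(1-t_i)$ and clear
denominators, which do not vanish in the open cube. Let $h$ consist of
these equations and those of $V$, and let $x=(y,\xi,t)$.

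For a point of $V$ over $\Omega$, the new equations have a solution with
all $t_i \in (0,1)$ exactly when $\varphi>0$, that is, when $\xi \in M$.
That solution is unique and continuous in $\xi$, and $0<\hat y<1$ on $M$.
So $\Gamma$ is homeomorphic to $M$ over $\Omega$, which gives properties
1 and 2.

For property 3, take a vector in the kernel of the full Jacobian of $h$
at a point over $U$, and suppose its $p$ component is zero. Its
$(p,y,\xi)$ part is tangent to $V$. Since $p$ is a system of coordinates
on $V$ there, that part is zero. The remaining equations are triangular
in $t$, with nonzero diagonal derivatives. So the $t$ part is zero as
well.
\end{proof}

\end{document}
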